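\documentclass[10pt,final,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{\LARGE \bf Minimum-Time Expansion of One-Dimensional Bose-Einstein Condensates: Sharp Thresholds for Breathing and a Gross-Pitaevskii Speed Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fastest frictionless expansion of a one-dimensional condensate in a harmonic trap, without assuming that its width grows monotonically. The trap curvature is initially $1$ and is restricted to $[-a^2,b^2]$. For the Thomas-Fermi scaling equation, and for a class of related equations, the solution is governed by two sharp thresholds for $b/a$, namely $k_1\approx2.107$ and $k_2\approx3.344$. If $b/a\le k_1$, or if $b=1$ and $b/a\le k_2$, the one-switching control is the unique optimum for every expansion factor $\gamma$. Under the same bounds its duration is a speed limit for the Gross-Pitaevskii equation itself with piecewise constant controls, up to an error which vanishes in the Thomas-Fermi limit uniformly in $\gamma\ge\gamma_0>1$. In the scaling equation, an optimal expansion contains at most one compression if $b/a\le k_2$. Above $k_2$, we determine the number of compressions up to $O(1)$, and we show that the minimum time is an explicit multiple of $\ln\gamma$ plus a constant plus $o(1)$.
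\end{abstract}

\section{INTRODUCTION}

Experiments with a Bose-Einstein condensate (BEC) often require opening the trap quickly while leaving the cloud unexcited. In a harmonic trap and in the Thomas-Fermi regime the cloud evolves by dilation, and its width obeys a single ordinary differential equation \cite{Kagan96,Castin96}. This reduction underlies the shortcuts to adiabaticity designed in \cite{Muga09} and realized in \cite{Schaff11}.

Stefanatos and Li \cite{SL12} sought the shortest such expansion of a one-dimensional BEC when the squared trap frequency is bounded in modulus by its initial value. They proved that the optimal control is bang-bang with one switching, and that its duration is logarithmic in the expansion factor. Their result compares only motions in which the width never decreases. They left retrograde, or breather-like, motion for future study, partly because compression might invalidate the Thomas-Fermi approximation.

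More is known for noninteracting atoms, where the repulsive force in the equation for the width $x$ is $x^{-3}$ instead of $x^{-2}$. For this Ermakov equation, Stefanatos, Schaettler and Li \cite{SSL11} computed the extremals, proved that one switching is optimal under the above bound, and exhibited larger bounds for which spirals are faster. Positive lower bounds on the frequency are treated in \cite{S17a}, and logarithmic cooling times are obtained in \cite{Hoffmann11,S17b}. The inter-switching formulas of \cite{SSL11,S17a} rest on a three-dimensional Lie algebra which is special to $x^{-3}$. For a force containing both powers, one-switching protocols are used in \cite{Huang20}.

In this article we remove the monotonicity assumption of \cite{SL12}. We allow any curvature range $[-a^2,b^2]$ with $a\ge0$, $b\ge1$, and any convex force whose logarithmic slope lies between $-3$ and $-2$. Theorem~\ref{th:one} shows that the one-switching control is globally optimal for a range of bounds which includes those of \cite{SL12}. For the same bounds it gives a lower bound on the expansion time for the Gross-Pitaevskii equation, with no scaling ansatz. Theorems~\ref{th:two} and \ref{th:three} show that the thresholds defining this range are sharp and describe the optimal breathers beyond them.

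Our main tool is a dissipation inequality which holds for any nonnegative force, and so needs no explicit solution. It is built from an extremal norm, in the sense of Barabanov \cite{Barabanov88}, of the linear parametric oscillator. Optimal pumping of that oscillator and growth rates of planar switched systems are studied in \cite{Andresen11,Agrachev23}, and our rate $\Lambda$ is such a linear growth rate. A decomposition into monotone passages, with a logarithmic switching count, appears for a different system in \cite{Ternovski26}.

\section{FORMULATION OF THE PROBLEM IN TERMS OF OPTIMAL CONTROL}

Let $\omega_0$ be the initial trap frequency and $\ell$ the root-mean-square width of the initial Thomas-Fermi profile. In the units $1/\omega_0$ and $\ell$, the Gross-Pitaevskii equation is
\begin{equation}\label{GP}
i\varepsilon\frac{\partial\psi}{\partial t}=\Big[-\frac{\varepsilon^2}{2}\frac{\partial^2}{\partial y^2}+\frac{u(t)}{2}y^2+\frac{10\sqrt5}{3}|\psi|^2\Big]\psi,\qquad\int|\psi|^2dy=1 .
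\end{equation}
Here $u=\omega^2/\omega_0^2$, and $\varepsilon$ is the squared ratio of the oscillator length to $\ell$. The Thomas-Fermi limit is $\varepsilon\to0$. Admissible controls are measurable functions with
\[
-a^2\le u(t)\le b^2,\qquad a\ge0,\quad b\ge1,
\]
and we put $k=b/a\in(0,\infty]$. The scaling ansatz leads to the system
\begin{equation}\label{sys}
\dot x=v,\qquad\dot v=-ux+f(x)
\end{equation}
with $f(x)=x^{-2}$. Throughout, we assume only that
\begin{equation}\label{H}
f\in C^2(0,\infty)\ \text{is positive and convex},\qquad f(1)=1,\qquad 2\le-\frac{xf'(x)}{f(x)}\le3 .
\end{equation}
This includes all convex combinations of $x^{-2}$ and $x^{-3}$. We use the notation
\[
s=\frac vx,\qquad V(x)=\int_x^\infty f,\qquad\delta=2V-xf,\qquad U=\frac{b^2x^2}{2}+V,\qquad E=\frac{v^2}{2}+U(x).
\]
By (\ref{H}), $xf/2\le V\le xf$. Hence $xV$ is nonincreasing, $x^2V$ is nondecreasing and $V(1)\le1$. The function $\delta$ is nonnegative and nonincreasing, since $\delta'=-3f-xf'$. Moreover $U''>b^2$, $U'$ is concave, and $U$ has its minimum at a point $x_*\le1$. Along (\ref{sys}),
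\begin{equation}\label{dE}
\dot E=(b^2-u)xv .
\end{equation}

The next notion lets us treat (\ref{GP}) and (\ref{sys}) together.

\begin{definition}
A \emph{generalized trajectory} consists of absolutely continuous functions $x>0$, $v$, $W$, an admissible control $u$, and a measurable function $F$, such that almost everywhere
\begin{equation}\label{gen}
\dot x=v,\qquad\dot v=-ux+F,\qquad\dot W=-Fv,\qquad F\ge f(x),\qquad 2W-xF\ge\delta(x).
\end{equation}
\end{definition}

The two inequalities say that $0\le x(F-f)\le2(W-V)$. In particular $W\ge V(x)$. Solutions of (\ref{sys}) are generalized trajectories with $F=f(x)$ and $W=V(x)$.

\begin{proposition}\label{pr:GP}
Let $u$ be admissible and piecewise constant, and let $\psi$ solve (\ref{GP}), starting from the ground state for $u=1$. Then $x=(\int y^2|\psi|^2dy)^{1/2}$ defines a generalized trajectory for $f=x^{-2}$. With $\kappa=\varepsilon^2\ln(1/\varepsilon)$ and $\varepsilon\to0$,
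\begin{equation}\label{init}
v(0)=0,\qquad 1\le x(0)\le1+O(\kappa),\qquad W(0)=1+O(\kappa).
\end{equation}
On a fixed time interval, and uniformly in $u$, we have $W-V(x)=O(\kappa)$, and $(x,v)$ is within $O(\kappa)$ of the solution of (\ref{sys}) starting from $(1,0)$.
\end{proposition}

\begin{IEEEproof}
Let $K=\frac{\varepsilon^2}{2}\int|\psi_y|^2$ and $J=\frac{5\sqrt5}{3}\int|\psi|^4$. For constant $u$ of either sign, (\ref{GP}) is globally well posed in $\{\psi\in H^1:y\psi\in L^2\}$ and obeys the energy and virial identities \cite{Cazenave03,Carles11}
\[
\frac{d}{dt}(K+J)=-uxv,\qquad\frac{d}{dt}(xv)=2K+J-ux^2,
\]
where $xv=\varepsilon\,\mathrm{Im}\int y\bar\psi\psi_y$. Thus the three equations in (\ref{gen}) hold with
\[
W=K+J-v^2/2,\qquad xF=2K-v^2+J .
\]
The Cauchy-Schwarz inequality gives $v^2\le2K$. Let $\rho_0=(A-By^2)_+$ have the same mass and second moment as $\rho=|\psi|^2$. Then
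\[
\int\rho^2-\int\rho_0^2\ge2\int\rho_0(\rho-\rho_0)\ge2\int(A-By^2)(\rho-\rho_0)=0 .
\]
Since $\int\rho_0^2=3/(5\sqrt5\,x)$, we obtain $J\ge1/x$. Hence $F\ge x^{-2}$ and $2W-xF=J\ge\delta(x)$.

Now take $\rho_0$ with second moment $1$. The trial function $\rho_0/\sqrt{\rho_0+\varepsilon^2}$ has density within $\varepsilon^2$ of $\rho_0$, and its squared derivative is at most $\rho_0'^2/(\rho_0+\varepsilon^2)$. After normalization it shows that the ground state energy $x(0)^2/2+W(0)$ is at most $3/2+O(\kappa)$. As $x^2/2+1/x\ge3/2$, we get $W-V=O(\kappa)$ at $t=0$. Stationarity for $u=1$ gives $F(0)=x(0)$, so $0\le x(0)^2-1/x(0)\le O(\kappa)$. This proves (\ref{init}).

The quantity $v^2/2+b^2x^2/2+W$ has derivative $(b^2-u)xv$, so it grows at most exponentially. Hence $(x,v)$ stays in a fixed compact subset of $\{x>0\}$. Since $|\frac{d}{dt}(W-V)|=(F-f)|v|\le2|s|(W-V)$, Gronwall's inequality gives $W-V=O(\kappa)$, and so $F-f=O(\kappa)$. A second application gives the last claim.
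\end{IEEEproof}

\begin{problem}\label{pb}
Given $\gamma>1$, find an admissible control which steers (\ref{sys}) from $(1,0)$ to $(\gamma,0)$ in minimum time $T(\gamma)$.
\end{problem}

The problem of \cite{SL12} is the case $f=x^{-2}$, $a=b=1$, with the extra constraint $v\ge0$. As there, the initial and final values of $u$ are attained by jumps. The target is reachable, as shown below. By (\ref{dE}), trajectories of bounded duration stay in a compact subset of $\{x>0\}$. Filippov's theorem \cite{Cesari83} therefore shows that the set reachable within a given time is compact and that a minimizer exists. Minimizers are piecewise constant by Proposition~\ref{pr:ext} below.

Proposition~\ref{pr:GP} justifies Problem~\ref{pb} for fixed $\gamma$, even when the cloud is compressed. The energy of $\psi$ in the final trap $u=\gamma^{-3}$ is
\[
\frac{v^2}{2}+\frac{x^2}{2\gamma^3}+\frac1x+(W-V),
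\]
and the sum of the first three terms is minimal only at $(\gamma,0)$. An optimal control for $f=x^{-2}$ thus leaves an energy $O(\kappa)$ above the final ground state. For fixed $T'<T(\gamma)$, piecewise constant controls of duration at most $T'$ leave an excess energy bounded away from zero as $\varepsilon\to0$.

\section{OPTIMAL SOLUTION WITH ONE SWITCHING}

\begin{definition}
Arcs of (\ref{sys}) with $u=-a^2$ and $u=b^2$ are called $X$-arcs and $Y$-arcs, respectively. The \emph{$XY$ path} follows the $X$-arc from $(1,0)$ until $E=U(\gamma)$, and then the $Y$-arc to $(\gamma,0)$. We denote the two durations by $T_1,T_2$, their sum by $T_{XY}(\gamma)$, and the value of $x$ at the switching by $\xi$.
\end{definition}

The path is well defined by (\ref{dE}), and $\xi^2=1+2(U(\gamma)-U(1))/(a^2+b^2)$. Since $U'(x)\ge b^2(x-1)$ for $x\ge1$, comparison with a harmonic oscillator gives $T_2<\pi/(2b)$. For $f=x^{-2}$ and $a=b=1$, the time $T_{XY}$ is expressed by elliptic integrals in \cite{SL12}.

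For the rest of this section let $a>0$. Define
\[
\theta(s)=\int_{-\infty}^s\frac{d\sigma}{\sigma^2+b^2},\qquad M(s)=(s^2+b^2)e^{-2a\theta(s)},\qquad m(s)=M(s)-(s+a)^2 .
\]
Then
\[
M'=2(s-a)e^{-2a\theta},\qquad m'=2\big[(s-a)e^{-2a\theta}-(s+a)\big]<0 .
\]
The inequality is immediate for $s\ge-a$. For $s<-a$ it follows from $2a\theta<2a/|s|<\ln\frac{|s|+a}{|s|-a}$. Substitution shows that
\begin{equation}\label{thr}
m(0)\le0\iff k\le k_1,\qquad m(a)\le0\iff k\le k_2,
\end{equation}
where $k_1=2.107\ldots$ and $k_2=3.343\ldots$ are the unique positive roots of
\[
\ln k_1=\frac{\pi}{2k_1},\qquad\ln\frac{1+k_2^2}{4}=\frac{2(\pi-\arctan k_2)}{k_2}.
\]
Along a generalized trajectory put
\[
p=v+ax,\qquad\Phi=x^2\max\{m(s),0\},\qquad\Sigma(t)=2\int_0^te^{-2at'}(u+a^2)\,xp\,dt' .
\]
Since $\dot p=ap+F-(u+a^2)x$, we have
\begin{equation}\label{dp}
\frac{d}{dt}\big(e^{-2at}p^2\big)=2e^{-2at}pF-\dot\Sigma .
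\end{equation}
Thus $\Sigma$ measures what is lost by not using $u=-a^2$. It can decrease during a fast compression. The next lemma bounds the possible recovery by $\Phi$.

\begin{lemma}\label{le:diss}
If $k\le k_2$, then $\Sigma-e^{-2at}\Phi$ is nondecreasing along every generalized trajectory.
\end{lemma}

\begin{IEEEproof}
The function is absolutely continuous. From $\dot s=F/x-u-s^2$, the identity $2(s-a)M=(s^2+b^2)M'$, and (\ref{dp}), we find
\[
\frac{d}{dt}\big(e^{-2at}x^2m(s)\big)=\dot\Sigma+e^{-2at}\big[(b^2-u)x^2M'(s)+xF\,m'(s)\big].
\]
Where $m(s)>0$ we have $s<a$ by (\ref{thr}), so both terms in the bracket are nonpositive. Where $m(s)\le0$, the derivative of $e^{-2at}\Phi$ vanishes almost everywhere. There $s>-a$, because $m(-a)>0$, and so $\dot\Sigma\ge0$.
\end{IEEEproof}

We shall work under the condition
\begin{equation}\label{B}
k\le k_1,\qquad\text{or}\qquad b=1\ \text{ and }\ k\le k_2 .
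\end{equation}

\begin{lemma}\label{le:pos}
Under (\ref{B}) there is $\eta>0$ such that $\Sigma\ge0$ along every generalized trajectory with $v(0)=0$ and $x(0)=x_0\in[1,1+\eta]$.
\end{lemma}

\begin{IEEEproof}
If $k\le k_1$, then $\Phi(0)=0$ and Lemma~\ref{le:diss} applies. Otherwise $b=1$ and $0.299<a<1/2$. Let $t_*$ be the first time at which $|s|=a$. Before $t_*$, or at all times if there is no such time, $p>0$ and so $\Sigma\ge0$. By Lemma~\ref{le:diss} it suffices to show that $\Sigma\ge e^{-2at}\Phi$ at $t_*$. If $s(t_*)=a$, then $\Phi(t_*)=0$. So suppose that $s(t_*)=-a$. Note that $e^{-at}x$ decreases on $[0,t_*]$.

We first show that $t_*>1$. By convexity of $f$, the function $z=x-1$ satisfies $\ddot z+\nu^2z=h\ge0$, where $\nu^2=1-f'(1)\in[3,4]$. Thus
\[
z(t)=(x_0-1)\cos\nu t+\int_0^t\nu^{-1}\sin(\nu\tau)\,h(t-\tau)\,d\tau .
\]
For $0\le\tau\le1$, both $\sin\nu\tau$ and $\cos\nu\tau+\nu^{-1}\sin\nu\tau$ are nonnegative, because $\cos2+\frac12\sin2>0$. Hence $z\ge-\eta$ and $\dot z+z\ge-3\eta$ for $t\le1$. For $t\le\min\{1,t_*\}$ it follows that
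\[
p\ge1-(1-a)x-3\eta\ge1-(1-a)e^a(1+\eta)-3\eta .
\]
This is positive for small $\eta$. Therefore $t_*>1$, and $x(1)\ge1-\eta$.

On $[0,t_*]$ the function $\zeta=at+\ln(x/x_0)$ increases, with $\dot\zeta=p/x$. From $x\le x_0e^{at}$ we get $x\le x_0e^{\zeta/2}$, and so $F/x\ge f(x)/x\ge x_0^{-4}e^{-2\zeta}$. Integrating (\ref{dp}) and using $p(t_*)=0$ gives
\begin{align*}
\Sigma(t_*)&=a^2x_0^2+2\int_0^{t_*}(e^{-at}x)^2\,\frac Fx\,\dot\zeta\,dt\\
&\ge e^{-2at_*}x(t_*)^2\Big[a^2+x_0^{-4}\big(1-e^{-2\zeta(1)}\big)\Big].
\end{align*}
The last bracket is at least $1+a^2-e^{-2a}-O(\eta)$. It exceeds $m(-a)=(1+a^2)e^{-2a\arctan(1/a)}$ for small $\eta$, provided that
\[
(1+a^2)\big(1-e^{-2a\arctan(1/a)}\big)>e^{-2a}.
\]
The left side increases with $a$ and the right side decreases. At $a=0.299$ the left side is above $0.58$ and the right side is below $0.56$.
\end{IEEEproof}

Now let $N=p^2+2W$. By (\ref{gen}) and (\ref{dp}),
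\begin{equation}\label{dN}
\frac{d}{dt}\big(e^{-2at}N\big)=-\dot\Sigma-2ae^{-2at}(2W-xF).
\end{equation}

\begin{proposition}\label{pr:comp}
Consider a generalized trajectory with $\Sigma\ge0$. Let $\bar x$ be an $X$-arc with $\bar v(0)\ge0$, $x(0)\le\bar x(0)$ and $N(0)\le\bar N(0)$. Then $x\le\bar x$ at all times. If, moreover, $x$ solves (\ref{sys}) and $(x,v)=(\bar x,\bar v)$ at both times $0$ and $t_1$, then $u=-a^2$ almost everywhere on $[0,t_1]$.
\end{proposition}

\begin{IEEEproof}
As long as $x\le\bar x$, we have $2W-xF\ge\delta(x)\ge\delta(\bar x)$. Then (\ref{dN}) gives
\begin{equation}\label{gap}
e^{-2at}(N-\bar N)(t)\le(N-\bar N)(0)-\Sigma(t).
\end{equation}
Suppose first that both initial inequalities are strict. At a first time with $x=\bar x$ we would have $v\ge\bar v\ge0$ and $W\ge V(\bar x)$. This gives $N\ge\bar N$, contradicting (\ref{gap}). In general, both $\bar x$ and $\bar N$ increase strictly, since $d\bar N/dt=2a(\bar p^2+\bar xf(\bar x))$. So we may apply the strict case to $\bar x(\cdot+h)$ and let $h\downarrow0$.

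In the equality case, (\ref{gap}) gives $\Sigma(t_1)=0$. Take the maximal interval ending at $t_1$ on which $p>0$. There $\Sigma$ is nondecreasing and nonnegative, so it vanishes. Hence $u=-a^2$ and $x=\bar x$ on this interval. Since $\bar p>0$, the interval is all of $[0,t_1]$.
\end{IEEEproof}

\begin{theorem}\label{th:one}
Assume (\ref{B}).
\begin{enumerate}
\item For every $f$ satisfying (\ref{H}) and every $\gamma>1$, the $XY$ path is the unique solution of Problem~\ref{pb}.
\item Let $f=x^{-2}$ and $\gamma_0>1$. There are $C,\varepsilon_0>0$, depending only on $a,b,\gamma_0$, with the following property. Let $\varepsilon<\varepsilon_0$, and let $\psi$ solve (\ref{GP}) with a piecewise constant admissible control, starting from the ground state for $u=1$. If its root-mean-square width satisfies $x(t_f)=\gamma\ge\gamma_0$ and $\dot x(t_f)=0$, then
\[
t_f\ge T_{XY}(\gamma)-C\varepsilon\sqrt{\ln(1/\varepsilon)} .
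\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In both cases we have a generalized trajectory which arrives at $(\gamma,0)$ at some time $t_f$. Let $\bar x$ be the $X$-arc from $(1,0)$. In case 1 put $t_0=0$. In case 2, note that the second derivative of $\bar x$ and the first derivative of $\bar N$ are positive at $0$. By (\ref{init}) there is thus $t_0=O(\sqrt\kappa)$ with $\bar x(t_0)\ge x(0)$ and $\bar N(t_0)\ge N(0)$. We choose $\varepsilon_0$ so that also $x(0)\le\min\{1+\eta,\xi\}$ for all $\gamma\ge\gamma_0$. Lemma~\ref{le:pos} and Proposition~\ref{pr:comp} give
\[
x(t)\le\bar x(t+t_0),\qquad0\le t\le t_f .
\]

Next we compare backward from the target. Let $\tilde x$ be the $Y$-arc starting from $(\gamma,0)$. It decreases to $\xi$ in time $T_2$. By convexity of $f$, the function $z(t)=x(t_f-t)-\tilde x(t)$ satisfies
\[
\ddot z+U''(\tilde x)z\ge\big(b^2-u(t_f-t)\big)x(t_f-t)\ge0,\qquad z(0)=\dot z(0)=0 .
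\]
Here $U''(\tilde x)\le b^2+3\le4b^2$ and $T_2<\pi/(2b)$. By Sturm comparison the kernel in the variation of constants formula is positive, so $z\ge0$ on $[0,\min\{t_f,T_2\}]$. If $t_f<T_2$, this gives $x(0)>\xi$, which is false. Hence $t_f\ge T_2$, and
\[
\bar x(T_1)=\xi\le x(t_f-T_2)\le\bar x(t_f-T_2+t_0).
\]
Since $\bar x$ increases, $t_f\ge T_1+T_2-t_0$.

If equality holds in case 1, then $z(T_2)=0$, so $u=b^2$ almost everywhere on $[T_1,t_f]$. The state at time $T_1$ is then the switching point of the $XY$ path. Proposition~\ref{pr:comp} gives $u=-a^2$ almost everywhere on $[0,T_1]$.
\end{IEEEproof}

For $a=b=1$, part 1 shows that the constraint $v\ge0$ of \cite{SL12} can be dropped. Part 2 makes no assumption on the shape of $\psi$ after the initial time, and its error does not grow with $\gamma$.

\section{OPTIMAL SOLUTION FOR ARBITRARY BOUNDS}

We now allow all $a\ge0$ and $b\ge1$. By the Maximum Principle \cite{Pontryagin}, an optimal trajectory admits a constant $\lambda_0\le0$ and a nowhere vanishing solution $(\lambda_1,\lambda_2)$ of the adjoint equation, such that the control maximizes $H=\lambda_0+\lambda_1v+\lambda_2(f-ux)$ and $H\equiv0$. For $\lambda=\lambda_2$, with $\lambda_1=-\dot\lambda$, this means
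\begin{equation}\label{adj}
\ddot\lambda=(f'(x)-u)\lambda,\qquad\lambda\dot v-\dot\lambda v=-\lambda_0,
\end{equation}
with $u=-a^2$ where $\lambda>0$ and $u=b^2$ where $\lambda<0$. We call an arc between two switchings \emph{intermediate}. The first part of the next proposition follows \cite{SSL11}.

\begin{proposition}\label{pr:ext}
An optimal trajectory has the following properties.
\begin{enumerate}
\item It is a finite concatenation of $X$- and $Y$-arcs, and $v$ vanishes at most once on each of them. It switches from $X$ to $Y$ only in $v>0$, and from $Y$ to $X$ only in $v<0$. Any switching point determines the whole preceding trajectory.
\item An intermediate $Y$-arc lasts longer than $\pi/(2b)$. An intermediate $X$-arc ends at a slope $s>a$ and lasts at least $1/s$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
The zeros of $\lambda$ are simple, so there are finitely many. There is an $X$-arc because $E$ must change. If $\lambda_0=0$, then $v=0$ at every switching, hence at both ends of this arc. This is impossible since $\dot v>0$ on it. So we take $\lambda_0=-1$. At a switching, $\lambda=0$ and $\dot\lambda=-1/v$. This gives the direction of the switching and the data for backward integration. On each arc $v$ and $\lambda$ are independent solutions of the first equation in (\ref{adj}), so their zeros interlace. This proves part 1.

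For part 2 put $\mu=x\lambda$. From (\ref{sys}) and (\ref{adj}),
\[
\ddot\mu=(q-4u)\mu-2,\qquad q=3f/x+f'\ge0,
\]
and $\mu=0$, $\dot\mu=-1/s$ at a switching. Put the time origin at a switching from $X$ to $Y$ with slope $s$. Variation of constants on the following and on the preceding arc gives, respectively,
\begin{align*}
-\mu(t)&\ge\frac{\sin2bt}{2bs}+\frac{\sin^2bt}{b^2}>0\qquad\text{for }0<t\le\frac{\pi}{2b},\\
\mu(-t)&\ge\frac{\sinh at}{a}\Big(\frac{\cosh at}{s}-\frac{\sinh at}{a}\Big),
\end{align*}
with the limiting form for $a=0$. The first bound proves the claim on $Y$-arcs. By the second, $\mu(-t)=0$ requires $a^{-1}\tanh at\ge1/s$, and so $s>a$ and $t\ge1/s$.
\end{IEEEproof}

The points with $v=0$ divide an optimal trajectory into \emph{legs}, which are alternately expansions and compressions. Let $n$ be the number of compressions. The $i$th compression runs from $(R_{i-1},0)$ to $(r_i,0)$, and the $i$th expansion from $(r_i,0)$ to $(R_i,0)$. We put $r_0=1$. The $0$th expansion is absent if $R_0=1$.

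\begin{proposition}\label{pr:spiral}
An optimal trajectory ends with a $Y$-arc, before which $E<U(\gamma)$. It is an outward spiral:
\[
r_n<\dots<r_1<1\le R_0<\dots<R_n=\gamma .
\]
If optimal trajectories for $\gamma<\gamma'$ have $n$ and $n'$ compressions, then $n\le n'$.
\end{proposition}

\begin{IEEEproof}
Let $P$ be the first point with $E=U(\gamma)$. By (\ref{dE}) it is reached along an $X$-arc with $v>0$. Since $U''>b^2$, the $Y$-arc from $P$ reaches the target in time less than $\pi/b$. If the trajectory switches at $P$, it follows this arc to the target. Suppose instead that it switches at a later point $A$. The next arc is then an intermediate $Y$-arc $AB$, followed by an $X$-arc.

Suppose that this $X$-arc is intermediate, with final slope $s$. Since $\dot s\ge-b^2-s^2$, the time remaining after $P$ exceeds
\[
\frac{\pi}{2b}+\frac1s+\frac1b\arctan\frac sb>\frac\pi b,
\]
which contradicts optimality. So the $X$-arc is the last arc, and $x_B>\gamma$. Put $z=x-x_*$. On $AB$, concavity of $U'$ gives
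\[
\frac{d}{dt}(\dot\lambda z-\lambda v)=\lambda\big(U'(x)-U''(x)z\big)\le0,\qquad\text{so}\qquad 0<\frac{z_B}{|v_B|}\le-\frac{z_A}{v_A}.
\]
Hence $x_P<x_A<x_*$, and $U(x_A)<U(x_P)<U(\gamma)<U(x_B)$. This implies $v_A>|v_B|$. It also implies $|z_A|<z_B$, since concavity of $U'$ gives $U(x_*+|z_A|)\le U(x_A)$. These two inequalities contradict the preceding display. This proves the first assertion, and hence $R_{n-1}<R_n=\gamma$ if $n\ge1$.

Each leg is a graph over an interval of the $x$-axis, vanishing at its ends. So two disjoint legs of the same type, over overlapping intervals, have strictly nested intervals. An optimal trajectory does not meet itself. Therefore $R_{i-1}<R_i$ implies $r_i<r_{i-1}$, which implies $R_{i-2}<R_{i-1}$. Backward induction gives the ordering.

The last claim is a crossing argument in the spirit of \cite{Aubry83}. A common point of the two trajectories has $E<U(\gamma')$, so it precedes the last switching of the second one. Replacing the initial part of the second trajectory by that of the first preserves optimality and the last switching point. By Proposition~\ref{pr:ext}, the two initial parts coincide. So if $d=n-n'>0$, the $i$th expansion or compression of the second trajectory is disjoint from the $(i+d)$th of the first. Starting from $\gamma'>\gamma$, nesting gives $R'_0>R_d$ by backward induction. Then the expansions over $[1,R_0']$ and $[r_d,R_d]$ must meet, since $r_d<1<R_d<R'_0$. This is a contradiction.
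\end{IEEEproof}

In particular, $n=0$ only for the $XY$ path. We next estimate the duration of a \emph{cycle}, that is, a compression followed by an expansion. For $g\ge0$ let
\[
\Theta(g)=\frac{\pi}{2b}+\int_0^{e^g}\frac{dz}{\sqrt{\min\{b^2+a^2z^2,\ b^2(e^{2g}-z^2)\}}}\ \ge\ \frac\pi b .
\]

\begin{lemma}\label{le:cycle}
Let $R\ge1$, $g\ge0$ and $R'=e^gR$.
\begin{enumerate}
\item Any cycle from $(R,0)$ through $(r,0)$ to $(R',0)$, with $r<1$, lasts at least $(1-2/R)\Theta(g)$.
\item If $R>x_*$, some cycle from $(R,0)$ to $(R',0)$ lasts at most $\Theta(g)+8b^{-3/2}e^{g/2}/R$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
On a leg, $d(v^2)/dx=2(f-ux)$. The energy $E$ does not increase during the compression, so $2V(r)\le b^2R^2+2$. Thus $v^2\le b^2(R^2-x^2)$ on the compression, and
\begin{equation}\label{speed}
v^2\le\min\{b^2R^2+2+a^2x^2,\ b^2(R'^2-x^2)\}
\end{equation}
on the expansion. We integrate $dx/|v|$ with $x=Rz$. On each leg, the missing range $0\le z\le r/R$ contributes at most $b^{-1}\arcsin(1/R)\le\Theta/(2R)$ to $\Theta$. The duration is therefore at least $(1+2/R^2)^{-1/2}(1-1/R)\Theta\ge(1-2/R)\Theta$.

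For part 2, follow $Y$ from $(R,0)$ to its inner turning point $(r,0)$, then $X$ until $E=U(R')$, then $Y$. From $U(r)=U(R)$ and the monotonicity of $x^2V$ we get
\[
b^2R^2\le2V(r)\le2/r^2 .
\]
The potential $V$ is a convex function of $1/x$, because $x^2f$ is nonincreasing. Bounding it by its chord on $[r,R]$ gives, on the compression,
\[
v^2\ge b^2(R-x)\Big[R+x-\frac{r(R+r)}{x}\Big]\ge\Big(1-\frac rx\Big)b^2(R^2-x^2).
\]
The same bound holds with $R'$ on the last arc, whose inner turning point is at most $r$. On the $X$-arc, $V(x)\le rV(r)/x$ gives $v^2\ge(1-r/x)(b^2R^2+a^2x^2)$. Now use $(1-r/x)^{-1/2}\le1+\sqrt{r/(x-r)}$. The term $1$ contributes at most $\Theta(g)$ to the duration. On the expansion, both $b^2R^2+a^2x^2$ and $b^2(R'^2-x^2)$ are at least $b^2R^2(R'-x)/R'$. So the second term contributes at most
\[
\frac{\sqrt{rR'}}{bR}\int_r^{R'}\frac{dx}{\sqrt{(x-r)(R'-x)}}=\frac{\pi\sqrt{rR'}}{bR}\le\frac{2^{1/4}\pi e^{g/2}}{b^{3/2}R}.
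\]
The same estimate, with $R$ in place of $R'$, applies to the compression. Finally, $2^{5/4}\pi<8$.
\end{IEEEproof}

For $g>0$ the function $\Theta$ has the parametrization
\begin{equation}\label{par}
g=G(s)=\frac12\ln\frac{s^2+b^2}{s^2-a^2},\qquad\Theta=\int_{-\infty}^s\frac{d\sigma}{\sigma^2+b^2}+\int_s^\infty\frac{d\sigma}{\sigma^2-a^2},\qquad s>a .
\end{equation}
To see this, split the integral at $z=b/\sqrt{s^2-a^2}$, where the two terms of the minimum agree. Differentiating (\ref{par}) gives $\Theta'(g)=1/s$, and hence $\Theta''>0$.

\begin{theorem}\label{th:two}
Let $f$ satisfy (\ref{H}).
\begin{enumerate}
\item If $k\le k_2$, every optimal trajectory has at most one compression. Moreover $T(\gamma)-a^{-1}\ln\gamma$ has a finite limit as $\gamma\to\infty$.
\item Fix a finite $k>k_1$. For all sufficiently large $b$, with $a=b/k$, the $XY$ path is not optimal once $\gamma$ is large.
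\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Suppose that $k\le k_2$ and $n\ge2$. The switching point $A$ on expansion $n-1$ ends an intermediate $X$-arc, so $s>a$ and $\Phi=0$ there. Restart the clock at $A$, and let $\bar x$ be the continuation of that $X$-arc. Lemma~\ref{le:diss} gives $\Sigma\ge0$, so $x\le\bar x$ by Proposition~\ref{pr:comp}. Since $r_n<r_{n-1}$, the arc $\bar x$ meets the level $E=U(\gamma)$ at a point of the final $Y$-arc. By optimality the trajectory arrives at this point no later than $\bar x$, and by $x\le\bar x$ it arrives no earlier. The equality case of Proposition~\ref{pr:comp} then contradicts the switching at $A$.

We turn to the limit. Lemma~\ref{le:diss}, (\ref{dN}) and $\delta\ge0$ give $e^{-2aT}a^2\gamma^2\le N(0)+\Phi(0)$. Thus $T-a^{-1}\ln\gamma$ is bounded below. On the $X$-arc from $(1,0)$, variation of constants shows that $e^{-at}x$ has a positive limit. Also $\xi/\gamma\to b/\sqrt{a^2+b^2}$ and $T_2\to b^{-1}\arctan(a/b)$. Hence $T_{XY}-a^{-1}\ln\gamma$ converges, and it suffices to show that $T-T_{XY}$ is nonincreasing.

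Let $(r,0)$, with $r\le1$, begin the last leg of an optimal trajectory. Let $v_r(x)$ be the speed on the $X$-arc from $(r,0)$, and $w_\gamma(x)$ the speed on the $Y$-arc to $(\gamma,0)$. The duration of the last leg minus $T_{XY}(\gamma)$ is
\[
\int_r^1\frac{dx}{\min\{v_r,w_\gamma\}}+\int_1^\gamma\Big(\frac{1}{\min\{v_r,w_\gamma\}}-\frac{1}{\min\{v_1,w_\gamma\}}\Big)dx .
\]
Since $v_r\ge v_1$, both integrands are nonincreasing in $\gamma$, and the second is nonpositive. Keeping the earlier legs fixed while increasing $\gamma$ proves the monotonicity.

For part 2, fix $k$ and $\gamma$ and let $b\to\infty$. In the time variable $bt$ the force $f/b^2$ tends to zero on $[1,\gamma]$. With $z_0^2=k^2(\gamma^2-1)/(1+k^2)$ we obtain
\[
aT_{XY}\to\operatorname{arsinh}z_0+\frac1k\arccos\frac{\sqrt{1+z_0^2}}{\gamma}.
\]
Lemma~\ref{le:cycle} with $R=1$ gives
\[
\limsup_{b\to\infty}aT\le\frac{\pi}{2k}+\operatorname{arsinh}\frac{z_0}{k}+\frac1k\arccos\frac{z_0}{\gamma}.
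\]
As $\gamma\to\infty$, the difference of the right sides tends to $\ln k-\pi/(2k)>0$. So for some $\gamma$ and all large $b$, the $XY$ path is not optimal. By Proposition~\ref{pr:spiral} it is not optimal for any larger $\gamma$.
\end{IEEEproof}

Finally let $k>k_2$, where $a=0$ is allowed. The function $G(s)-s\,\Theta(G(s))$ has derivative $-\Theta\le-\pi/b$. As $s\downarrow a$ it tends to $\frac12\ln\frac{M(a)}{4a^2}>0$ if $a>0$, and to $+\infty$ if $a=0$. It therefore has a unique zero $\Lambda>a$, given by
\begin{equation}\label{Lam}
\frac12\ln\frac{\Lambda^2+b^2}{\Lambda^2-a^2}=\frac\Lambda b\Big(\frac\pi2+\arctan\frac\Lambda b\Big)+\frac{\Lambda}{2a}\ln\frac{\Lambda+a}{\Lambda-a}.
\end{equation}
For $a=0$ the last term is read as $1$.

\begin{theorem}\label{th:three}
Let $f$ satisfy (\ref{H}), let $k>k_2$, and put $g_*=G(\Lambda)$. There is a constant $c_\infty$ such that, as $\gamma\to\infty$, the minimum time and the number of compressions of every optimal trajectory satisfy
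\[
T(\gamma)=\frac{\ln\gamma}{\Lambda}+c_\infty+o(1),\qquad n=\frac{\ln\gamma}{g_*}+O(1).
\]
\end{theorem}

\begin{IEEEproof}
Below, $c$ and $C$ are positive constants depending only on $a,b,f$. The function $\phi(g)=\Theta(g)-g/\Lambda$ satisfies $\phi(g_*)=\phi'(g_*)=0$ and $\phi''>0$. Put $D(R)=T(R)-\Lambda^{-1}\ln R$, with $D(1)=0$.

\emph{Upper bound.} Let $1<R<\gamma$ and $L=\ln(\gamma/R)$. Join $(R,0)$ to $(\gamma,0)$ by $j=\lceil L/g_*\rceil$ cycles from Lemma~\ref{le:cycle}, each with $g=L/j$. Then $|g-g_*|\le g_*/j$, so $j\phi(g)\le C/j$. Either $j=1$ or $g\ge g_*/2$, so the error terms of the lemma sum to at most $C/R$. Hence
\begin{equation}\label{up}
D(\gamma)-D(R)\le\frac CR+\frac{C}{1+\ln(\gamma/R)}.
\end{equation}
Since $T\le T_{XY}$ is bounded for $\gamma\le2$, it follows that $D(\gamma)-D(R)\le C$ for all $1\le R\le\gamma$.

\emph{Bounds on the turning points.} An optimal trajectory passes $(R_i,0)$ at time $T(R_i)$. Put $R_{-1}=1$ and $g_i=\ln(R_i/R_{i-1})$ for $0\le i\le n$. On the $i$th expansion, $v^2\le3b^2R_{i-1}^2+a^2x^2$. This follows from (\ref{speed}) for $i\ge1$ and from $V(1)\le1$ for $i=0$. Therefore
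\[
\int_0^{g_i}\frac{d\sigma}{\sqrt{a^2+3b^2e^{-2\sigma}}}\le T(R_i)-T(R_{i-1})\le\frac{g_i}{\Lambda}+C .
\]
Since $\Lambda>a$, this forces $g_i\le C$. In particular $n\to\infty$ as $\gamma\to\infty$. Before reaching $(R_i,0)$ the trajectory completes at least $i-1$ intermediate $Y$-arcs. Thus $(i-1)\pi/(2b)\le\Lambda^{-1}\ln R_i+C$, and so $R_i\ge ce^{ci}$.

\emph{Lower bound.} As the $g_i$ are bounded, Lemma~\ref{le:cycle} gives, for $i\ge1$,
\begin{equation}\label{low}
D(R_i)-D(R_{i-1})\ge\phi(g_i)-\frac{C}{R_{i-1}}\ge c(g_i-g_*)^2-Ce^{-ci}.
\end{equation}
Summing, and using $R_0\le C$, shows that $D$ is bounded below. By (\ref{up}), $\limsup_{\gamma\to\infty}D(\gamma)\le D(R)+C/R$ for every $R>1$. Hence $D$ has a finite limit $c_\infty$.

\emph{Number of compressions.} For large $n$ and $1\le j\le\sqrt n$, the bounds on the $R_i$ give $\ln(\gamma/R_j)\ge cn$. Sum (\ref{low}) over $i>j$ and compare with (\ref{up}) for $R=R_j$. This yields
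\[
\sum_{i>j}(g_i-g_*)^2\le Ce^{-cj}+\frac Cn .
\]
Thus $|g_i-g_*|\le Ce^{-ci/2}+Cn^{-1/2}$ for $i\le\sqrt n$, and these terms have a bounded sum. The remaining terms have a bounded sum by the Cauchy-Schwarz inequality, with $j=\lfloor\sqrt n\rfloor$. Consequently $\ln\gamma=\sum_{i=0}^ng_i=ng_*+O(1)$.
\end{IEEEproof}

As an example, let $f=x^{-2}$ and keep the upper bound $u\le1$ of \cite{SL12}. By Theorems~\ref{th:one} and \ref{th:three}, one switching is optimal for every $\gamma$ if and only if
\[
a^2\ge k_2^{-2}\approx0.089 .
\]
With no expulsive potential, $a=0$, the $XY$ path has $v^2\le2$ and needs time at least $(\gamma-1)/\sqrt2$. In this case (\ref{Lam}) gives $\Lambda\approx0.244$, so the optimal breather needs only about $4.1\ln\gamma$.

\section{CONCLUSION AND FUTURE WORK}

We have studied the minimum-time expansion of a one-dimensional BEC with retrograde motion allowed. Under (\ref{B}) breathing never helps, and the one-switching time bounds the expansion time for the Gross-Pitaevskii equation, up to an error which vanishes in the Thomas-Fermi limit. Neither threshold in (\ref{B}) can be increased. For $k\le k_2$ at most one compression is useful, while for $k>k_2$ the optimal number grows logarithmically with $\gamma$. The thresholds and the rates are the same for all forces satisfying (\ref{H}).

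We have not computed the additive constants in Theorems~\ref{th:two} and \ref{th:three}, nor the values of $\gamma$ at which a new compression appears. The isotropic three-dimensional condensate, with $f=x^{-4}$, is not covered. There $\delta$ is increasing, so Proposition~\ref{pr:comp} would need a different proof.

\end{document}
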